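\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Size of Counterexamples to Kac's Problem]{On the Size of Counterexamples to Kac's Problem on Laplace Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

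\begin{abstract}
Kac's Problem 178 in the \emph{Scottish Book}, as generalized by Koirala, proposes an analog of Cram\'er's theorem for Brownian motion at an independent random time $T$. The analog can fail, and we ask by how much. We work with real-valued characteristic functions. If $\bE e^{sT}<\infty$ for $s<R$, we show that a factor carrying a fraction $a\le 1/2$ of the variance is within Kolmogorov distance $C\,\bE\min\{1,\log(1/a)/\sqrt{aRT}\}$ of the predicted law, where $C$ is absolute. Lattice counterexamples attain this order whenever $T$ has an independent exponential summand of rate $R$. This covers Kac's own equation and gives the sharp rate in the Gaussian limit. We also show that there are no counterexamples for a Baire-generic $T$, nor for certain $T$ with arbitrarily heavy tails.
\end{abstract}

\maketitle

\section{Introduction}

Problem 178 of the \emph{Scottish Book} \cite{Mau15}, entered by M.~Kac in 1938, asserts that two characteristic functions with $1/f_1+1/f_2=2+\xi^2$ must both come from centered Laplace distributions. Koirala \cite{Koi26} disproved this, even for real-valued $f_1$ and $f_2$, and embedded the equation in a family indexed by a random time. We work in the real-valued framework of \cite[Section 4]{Koi26}.

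A \emph{clock} is a random variable $T\in[0,\infty)$ with $\bP(T>0)>0$. Put $L(s)=\bE e^{-sT}$ and $\Phi_L(x,y)=L(L^{-1}(x)+L^{-1}(y))$. A \emph{Kac pair} for $T$ is a pair of characteristic functions $f_1,f_2$, of laws $\mu_1,\mu_2$, which take values in $L([0,\infty))$ and satisfy $\Phi_L(f_1,f_2)=L(\xi^2)$. Equivalently,
\begin{align}\label{eq:kac}
    f_j=L(\eta_j),\qquad \eta_j\ge0,\qquad \eta_1(\xi)+\eta_2(\xi)=\xi^2\qquad(\xi\in\R).
\end{align}
The pair is \emph{trivial} if $\eta_1=a\xi^2$ for some $a\in[0,1]$, and $T$ is \emph{rigid} if all its Kac pairs are trivial. Constant clocks are rigid by Cram\'er's theorem. Kac's equation is the case $T\sim\mathrm{Exp}(1)$.

Let $G_a$ be the law with characteristic function $L(a\xi^2)$, that of Brownian motion at the independent time $2aT$. If $\bE T<\infty$, then $\eta_j(\xi)/\xi^2$ tends to $a_j\coloneqq\operatorname{Var}(\mu_j)/(2\bE T)$ as $\xi\to0$, so $a_1+a_2=1$. Kac's prediction is then that $\mu_j=G_{a_j}$. With $d$ the Kolmogorov distance, its worst-case error is
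\begin{align*}
    \Delta_T(a)\coloneqq\sup\Bigl\{\max_{j=1,2}d(\mu_j,G_{a_j}):\ (f_1,f_2)\text{ is a Kac pair for $T$ with }a_1=a\Bigr\},\qquad 0<a\le\tfrac12 .
\end{align*}

\begin{question}\label{question:main}
    How far from trivial can a Kac pair be? In particular, what is the order of magnitude of $\Delta_T(a)$?
\end{question}

Our answer has three parts. In Section~\ref{sec:lattice} we construct counterexamples in which $\mu_1$ is a lattice law. In Section~\ref{sec:bound} we prove that, for every clock with $\bE e^{sT}<\infty$ for $s<R$,
\begin{align}\label{eq:intro}
    \Delta_T(a)\le C\,\bE\min\Bigl\{1,\frac{\log(1/a)}{\sqrt{aRT}}\Bigr\}
\end{align}
with an absolute constant $C$. The lattice examples reverse this inequality, up to a constant, whenever $T$ also has an independent exponential summand of rate $R$. For the gamma clocks of shape $\beta\ge1$, whose limit $\beta\to\infty$ is considered in \cite[Section 4.2]{Koi26}, the error is therefore of exact order $\min\{1,\log(1/a)/\sqrt{a\beta}\}$. In Section~\ref{sec:consequences}, after recording these consequences, we turn to clocks without exponential moments. Here one might expect counterexamples always to exist. We show instead that a generic clock is rigid, and that every clock is dominated by a rigid one. Thus a theorem of Cram\'er type can hold for Gaussian mixtures with no finite moment of positive order.

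The closest earlier work is \cite{Koi26}. It gives explicit counterexamples for gamma clocks, checks that these particular examples become Gaussian as $\beta\to\infty$, and asks which $L$ are rigid and whether there are stability versions. Its positive results assume that the $\eta_j$ are negative definite, which we do not. For multiplication, the stability of Cram\'er's theorem is only logarithmic, by results of Sapogov and Maloshevskii; see \cite[Chapter VIII]{LO77}. So a power rate in $\beta$ is not supplied by that theory.

Our proof of \eqref{eq:intro} draws on three sources. The induction on moments in Lemma~\ref{lem:moments} is modeled on the Linnik--Zinger theory of $\alpha$-decompositions; see \cite{Luk70}. The use of potential theory on an implicitly defined curve, as in Lemma~\ref{lem:continuation}, goes back to Lelong and Tsuji; see \cite{Ere05}. Lemma~\ref{lem:ridge} is a quantitative relative of the extensions of the Marcinkiewicz theorem in \cite{Ost62,Mil67}. Its two-step proof and its logarithmic loss are patterned on the central limit theorem of Michelen and Sahasrabudhe \cite{MS19}; see also \cite{EF21}. Those two papers start from a zero-free region of the characteristic function. We have no such region of size depending only on $R$, since $L$ may have complex zeros arbitrarily near the origin.

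Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We read $\min\{1,x/\sqrt T\}$ as $1$ when $T=0$.

\section{Lattice counterexamples}\label{sec:lattice}

If $\eta_1,\eta_2$ solve \eqref{eq:kac} for the clock $\lambda^2T$, then $\lambda^2\eta_j(\xi/\lambda)$ solve it for $T$, and the laws $\mu_j$ are merely dilated. We may therefore rescale a clock without affecting rigidity, $\Delta_T$, or the product $RT$.

Let $0<a\le\frac12$ and $k\ge\log2$ satisfy $a\cosh k\le\frac58$. Our candidates are
\begin{align}\label{eq:candidates}
    \eta_1(\xi)=2ak^{-2}(1-\cos k\xi),\qquad \eta_2(\xi)=\xi^2-\eta_1(\xi).
\end{align}
For every clock, $L(\eta_1)$ is the characteristic function of a law on $k\Z$, namely that of a continuous-time simple random walk at time $T$. To treat $L(\eta_2)$ we study the real, even kernel
\begin{align*}
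    q_t(x)\coloneqq\frac1{2\pi}\int_\R e^{-t\eta_2(\xi)-ix\xi}\,d\xi,\qquad t>0.
\end{align*}

\begin{lemma}\label{lem:kernel}
    There is an absolute constant $t_0\ge4$ such that
    \begin{enumerate}
        \item $\int_\R|q_t(x)|\,dx\le C$ for all $t>0$;
        \item $q_t(x)\ge c\,t^{-1/2}e^{-2x^2/t}$ for $t\ge t_0+4|x|$;
        \item $q_t(x)\ge-Ca\cosh(k)\,e^{-|x|/40}$ for all $t>0$ and $x\in\R$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    We may assume $x\ge0$. Put $\Psi(\zeta)=\zeta^2-2ak^{-2}(\cosh k\zeta-1)$, so that $\Psi(i\xi)=-\eta_2(\xi)$. On the strip $|\Re\zeta|\le1$ we have $|\Psi''-2|\le\frac54$. Hence, for $0\le y\le1$,
    \begin{align}\label{eq:psi}
        \Re\Psi(y+i\xi)\le\Psi(y)-\tfrac38\xi^2,\qquad 0\le\Psi(y)\le2y^2,\qquad \Psi'(y)\ge\tfrac34y,
    \end{align}
    and a shift of contour gives
    \begin{align}\label{eq:shift}
        q_t(x)=\frac1{2\pi}\int_\R e^{t\Psi(y+i\xi)-x(y+i\xi)}\,d\xi .
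    \end{align}

    (1) For $t\ge1$, the choice $y=t^{-1/2}$ gives $|q_t(x)|\le Ct^{-1/2}e^{-x/\sqrt t}$. For $t\le1$, the kernel is a Gaussian density convolved with the signed measure whose transform is $e^{t\eta_1}$. That measure has total variation at most $e^{4a/k^2}\le C$.

    (2) Choose $y\le 4x/(3t)\le\frac13$ with $\Psi'(y)=x/t$, and substitute $\xi=v/\sqrt t$ in \eqref{eq:shift}. By Cauchy's estimate, $|\Psi'''|\le2$ on $|\Re\zeta|\le\frac13$. So the exponent is $t\Psi(y)-xy$ plus a term $-\frac12\Psi''(y)v^2+O(|v|^3/\sqrt t)$, whose real part is at most $-\frac38v^2$ by \eqref{eq:psi}. Therefore
    \begin{align*}
        q_t(x)=\frac{e^{t\Psi(y)-xy}}{2\pi\sqrt t}\Bigl(\sqrt{2\pi/\Psi''(y)}+O(t^{-1/2})\Bigr)
    \end{align*}
    with an absolute implied constant. Since $t\Psi(y)-xy\ge-2x^2/t$, this proves (2) for large $t_0$.

    (3) By (2) we may assume $t\le t_0+4x$. Replacing $\Psi(\zeta)$ by $\zeta^2$ in \eqref{eq:shift} gives a positive Gaussian kernel, and $|\Psi(\zeta)-\zeta^2|\le 9a\cosh k$ on the strip. For $\zeta=y+i\xi$ we thus have
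    \begin{align*}
        |e^{t\Psi(\zeta)}-e^{t\zeta^2}|\le 9ta\cosh(k)\,e^{2ty^2-3t\xi^2/8}.
    \end{align*}
    It follows that $q_t(x)\ge-Ca\cosh(k)\sqrt t\,e^{2ty^2-xy}$. Take $y=\frac1{16}$, for which $2ty^2-xy\le t_0/128-x/32$.
\end{proof}

By (1) and Fubini's theorem, $L(\eta_2)$ is the Fourier transform of $\bP(T=0)\delta_0+\bE[q_T(x);T>0]\,dx$. So \eqref{eq:candidates} defines a nontrivial Kac pair as soon as
\begin{align}\label{eq:positivity}
    \bE[q_T(x);T>0]\ge0\qquad(x\in\R).
\end{align}

\begin{proposition}\label{prop:lower}
    Let $T=S+\mathbf e/R$, where $R>0$ and $S\ge0$ is independent of $\mathbf e\sim\mathrm{Exp}(1)$. For every $a\in(0,\frac12]$ there is a Kac pair for $T$ such that $\eta_1(\xi)\sim a\xi^2$ as $\xi\to0$, the law $\mu_1$ is a lattice law, and
    \begin{align*}
        \mu_1(\{0\})\ge c\,\bE\min\Bigl\{1,\frac{\log(1/a)}{\sqrt{aRT}}\Bigr\}.
    \end{align*}
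\end{proposition}

\begin{proof}
    Rescale so that $R=\eps$, where $\eps\le t_0^{-2}$ is a small absolute constant chosen below. Take $k=\log(1/a)$, for which $a\cosh k=(1+a^2)/2\le\frac58$. After conditioning on $S$, \eqref{eq:positivity} reduces to
    \begin{align*}
        \int_s^\infty e^{-\eps t}q_t(x)\,dt\ge0\qquad(s\ge0,\ x\in\R).
    \end{align*}
    For $s\ge t_0+4|x|$ this follows from Lemma~\ref{lem:kernel}(2). Otherwise put $t_1=(1+|x|)/\sqrt\eps\ge t_0+4|x|$. We use (3) on $[s,t_0+4|x|]$, use (2) on $[t_1,2t_1]$, and discard the remaining nonnegative part. The integral is then at least
    \begin{align*}
        c\,\eps^{-1/4}e^{-4\sqrt\eps(1+|x|)}-Ce^{-|x|/50},
    \end{align*}
    which is positive for all $x$ when $\eps$ is small enough. Finally, Fourier inversion on $k\Z$ gives
    \begin{align*}
        \mu_1(\{0\})=\frac1{2\pi}\int_{-\pi}^{\pi}\bE e^{-2ak^{-2}T(1-\cos\theta)}\,d\theta
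        \ge\frac1{2\pi}\,\bE\int_{-\pi}^{\pi}e^{-aT\theta^2/k^2}\,d\theta
        \ge c\,\bE\min\Bigl\{1,\frac{k}{\sqrt{aT}}\Bigr\}.
    \end{align*}
    Since $R=\eps$ is absolute, this is the claim.
\end{proof}

For a merely qualitative failure, a lower bound on the tail is enough.

\begin{proposition}\label{prop:nonrigid}
    If $\bE[T^{-1/2};T>t]\ge e^{-Kt}$ for some $K>0$ and all large $t$, then $T$ is not rigid.
\end{proposition}

\begin{proof}
    Let $\eps=\min\{t_0^{-2},120^{-2}\}$. After rescaling, there is $b>0$ with $\bE[T^{-1/2};T>t]\ge be^{-\eps t}$ for all $t>0$. Take $k=1$ and $t_1=(1+|x|)/\sqrt\eps$. Using Lemma~\ref{lem:kernel}(2) on $\{T>t_1\}$ and (3) elsewhere, we get
    \begin{align*}
        \bE[q_T(x);T>0]\ge cb\,e^{-3\sqrt\eps(1+|x|)}-Ca\,e^{-|x|/40}.
    \end{align*}
    Hence \eqref{eq:positivity} holds for small $a$.
\end{proof}

\begin{remark}
    For $T\sim\mathrm{Exp}(1)$ the law $\mu_1$ is two-sided geometric, so Kac's original equation has solutions with a purely discrete factor. Proposition~\ref{prop:nonrigid} also covers gamma clocks of every shape, and the heavy-tailed clocks behind the stable and Linnik families of \cite{Koi26}.
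\end{remark}

\section{A universal bound under an exponential moment}\label{sec:bound}

In the next two lemmas, $(f_1,f_2)$ is a Kac pair for a clock such that $M(s)\coloneqq\bE e^{sT}$ is finite for $s<4$. The function $M$ is holomorphic on $\Re s<4$, and $M'>0$ on $(-\infty,4)$. Put
\begin{align*}
    F_j(z)\coloneqq\int_\R\cosh(x\sqrt z)\,\mu_j(dx)
\end{align*}
wherever the integral converges. Since $f_j$ is real, $F_j(-\xi^2)=f_j(\xi)$. We first carry \eqref{eq:kac} over to positive $z$.

\begin{lemma}\label{lem:moments}
    For every real $r<4$, the numbers $F_j(r)$ are finite, and there are $u_1(r),u_2(r)$ between $0$ and $r$ such that $F_j(r)=M(u_j(r))$ and $u_1(r)+u_2(r)=r$.
\end{lemma}

\begin{proof}
    On $(-\infty,0]$ this is \eqref{eq:kac}, with $u_j(-\xi^2)=-\eta_j(\xi)$. Let $r\ge0$ be the supremum of the points up to which the assertion holds, and suppose $r<4$. By monotone convergence the assertion holds at $r$. Set
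    \begin{align*}
        h_j(w)\coloneqq\frac{F_j(r+w)-F_j(r)}{M'(u_j(r))}.
    \end{align*}
    Since $M^{-1}$ is analytic near $F_j(r)$, for small $w\le0$ we have
    \begin{align}\label{eq:local}
        h_1+h_2=w+Q_1(h_1)+Q_2(h_2),
    \end{align}
    where the $Q_j$ are convergent power series without constant or linear term.

    Write $\cosh(x\sqrt{r+w})=\sum_n\gamma_n(x)w^n$, so that $\gamma_n\ge0$. Let $c_{j,n}=\int\gamma_n\,d\mu_j/M'(u_j(r))\in[0,\infty]$. For $n\ge1$ and small $w<0$,
    \begin{align*}
        0\le w^{-n}\Bigl(\cosh(x\sqrt{r+w})-\sum_{m<n}\gamma_m(x)w^m\Bigr)\le\gamma_n(x)\qquad(x\in\R).
    \end{align*}
    For $r>0$ this is Taylor's formula, and for $r=0$ it is the usual alternating bound for the cosine series. By Fatou's lemma, whenever $c_{j,1},\dots,c_{j,n-1}$ are finite,
    \begin{align}\label{eq:fatou}
        w^{-n}\Bigl(h_j(w)-\sum_{1\le m<n}c_{j,m}w^m\Bigr)\longrightarrow c_{j,n}\qquad(w\uparrow0).
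    \end{align}

    We show that every $c_{j,n}$ is finite. Both $h_j$ are nonpositive and tend to $0$, so \eqref{eq:local} gives $h_1+h_2\sim w$, and $c_{1,1}+c_{2,1}=1$. Let $n\ge2$, and suppose that the $c_{j,m}$ with $m<n$ are finite. Then $h_j$ is a polynomial without constant term plus $o(w^{n-1})$, so $Q_j(h_j)$ is a polynomial plus $o(w^n)$. By \eqref{eq:local} the same holds for $h_1+h_2$, and \eqref{eq:fatou} gives $c_{1,n}+c_{2,n}<\infty$.

    Thus \eqref{eq:local} holds for the formal series $\sum_{n\ge1}c_{j,n}w^n$, which have nonnegative coefficients. Let $s$ be their sum, and obtain $Q$ by adding the absolute values of the coefficients of $Q_1$ and $Q_2$. Then $s$ is dominated coefficientwise by $w+Q(s)$. By induction it is dominated by the analytic solution of $\sigma=w+Q(\sigma)$ with $\sigma(0)=0$. So $s$ converges near $0$, and Tonelli's theorem gives $F_j(r+w)<\infty$ for some $w>0$. Hence the $F_j$ are holomorphic near $r$, and the identity $M^{-1}(F_1(z))+M^{-1}(F_2(z))=z$ continues past $r$. Both terms are nonnegative there because $F_j\ge1$. This contradicts the choice of $r$.
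\end{proof}

In particular $F_j$ is holomorphic in $|z|<4$, where it satisfies
\begin{align}\label{eq:ridge}
    |F_j(z)|\le F_j(y^2)\le M(y^2),\qquad y=\Re\sqrt z .
\end{align}
The inverse of $M$ may have branch points arbitrarily close to $1$. The key point is that $u_j=M^{-1}\circ F_j$ is nevertheless holomorphic in a disc of absolute radius.

\begin{lemma}\label{lem:continuation}
    There is an absolute constant $\delta\in(0,1)$ such that $u_1$ and $u_2$ extend holomorphically to $|z|<\delta$, with $|u_j|\le1$ and $M(u_j)=F_j$.
\end{lemma}

\begin{proof}
    Let $\Lambda=\{i\theta:\theta\in\R,\ e^{i\theta T}=1\text{ a.s.}\}$. Then $\Lambda=i\tau\Z$ for some $\tau>0$, or $\Lambda=\{0\}$, in which case we put $\tau=\infty$. Let $\Gamma$ be the set of non-isolated points of
    \begin{align*}
        \{(z,u)\in\C^2:\ |z|<2,\ |\Re u|<2,\ M(u)=F_1(z),\ M(z-u)=F_2(z)\}.
    \end{align*}
    This is an analytic set of pure dimension one; see \cite{Chi89} for the standard facts about such sets used below. It is invariant under translation of $u$ by $\Lambda$, and it contains $(r,u_1(r))$ for $-2<r<2$. Its points have two properties.
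    \begin{enumerate}
        \item[(a)] If $z$ is real, then $u\in u_1(z)+\Lambda$.
        \item[(b)] If $u$ is real and positive, then $\Re\sqrt z\ge\sqrt u$.
    \end{enumerate}
    Property (b) follows from \eqref{eq:ridge}. For (a), note that $M(u_1(z))=|M(u)|\le M(\Re u)$, so $\Re u\ge u_1(z)$. Likewise $z-\Re u\ge u_2(z)$. Since $u_1(z)+u_2(z)=z$, equality holds in both. Thus $M(u)=M(\Re u)$, which forces $i\Im u\in\Lambda$.

    \emph{Step 1: a comparison on $\Gamma$.} Define a domain $W$ and a compact set $K\subset W$ by
    \begin{align*}
        W&=\{0<\Re u<1,\ |\Im u|<1\}, & K&=\{\tfrac14\le\Re u\le\tfrac34,\ |\Im u|\le\tfrac12\} &&\text{if }\tau\le1,\\
        W&=\{|\Re u|<1,\ |\Im u|<1\}\setminus(-1,0], & K&=\{\tfrac14\le|u|\le\tfrac34,\ \Re u\ge-\tfrac18\} &&\text{if }\tau>1 .
    \end{align*}
    By (a), no point of $\Gamma$ has both $u\in W$ and $z\in[-1,0]$. Let $H$ be continuous on $\overline W$, equal to $0$ on $\partial W$, equal to $1$ on $J=[\frac14,\frac34]$, and harmonic in $W\setminus J$. Let
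    \begin{align*}
        \omega(z)=\frac2\pi\arctan\frac{2\Re\sqrt z}{1-|z|}
    \end{align*}
    be the harmonic measure of the unit circle in the unit disc slit along $(-1,0]$. Setting $\omega=0$ on $[-1,0]$ and $\omega=1$ on the rest of the circle makes $\omega$ lower semicontinuous on the closed disc. We claim that
    \begin{align}\label{eq:comparison}
        H(u)\le2\omega(z)\qquad\text{for }(z,u)\in\Gamma,\ |z|\le1,\ u\in\overline W .
    \end{align}
    Otherwise $H(u)-2\omega(z)$ attains a positive maximum on this compact set. At any maximum point $u\in W$, hence $z\notin[-1,0]$, and hence $|z|<1$. Also $u\notin J$, since (b) would give $\omega(z)\ge\frac12$. So $H(u)-2\omega(z)$ is pluriharmonic near every maximum point. By the maximum principle, the compact set of maximum points is open in $\Gamma$. It is therefore a compact analytic curve in $\C^2$, which is impossible.

    \emph{Step 2: counting sheets.} In each of the two cases, $\min_KH$ is a positive absolute constant. By \eqref{eq:comparison} there is an absolute $\delta\le\frac1{16}$ such that no point of $\Gamma$ with $|z|<2\delta$ has $u\in K$. Interchanging $f_1$ and $f_2$ shows that no such point has $z-u\in K$. Consequently, over the disc $|z|<2\delta$, the curve $\Gamma$ avoids $|u|=\frac12$ if $\tau>1$. If $\tau\le1$, it avoids $|\Re u|=\frac12$, by periodicity.

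    Let $Y$ be the disc $\{|u|<\frac12\}$ in the first case and the annulus $\{|\Re u|<\frac12\}/\Lambda$ in the second. The part of $\Gamma$, respectively $\Gamma/\Lambda$, in $\{|z|<2\delta\}\times Y$ projects properly to the disc $|z|<2\delta$. It is thus a finite branched covering. By (a), the fiber over each real point is a single point. Since the branch locus is discrete, the covering has one sheet, and it is the graph of a holomorphic map into $Y$.

    This map lifts to a holomorphic extension of $u_1$ with $|\Re u_1|<\frac12$. As $u_1(0)=0$, the Borel--Carath\'eodory inequality gives $|u_1|\le1$ for $|z|<\delta$. The same argument applies to $u_2$.
\end{proof}

When $a_j$ is small we need a bound proportional to $a_j$. The next lemma provides one, at the price of a logarithm.

\begin{lemma}\label{lem:ridge}
    Let $U$ be even and holomorphic in $|\Re\zeta|<1$, with $|U|\le1$ and $U(\zeta)=b\zeta^2+O(\zeta^4)$, where $0<b\le1$. Suppose that $U$ is real and strictly increasing on $[0,1)$, and that
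    \begin{align}\label{eq:weak-ridge}
        U(\zeta)\le U(\Re\zeta)\qquad\text{whenever }U(\zeta)\in\R .
    \end{align}
    Then $|U(\zeta)|\le Cbr^2$ for $|\zeta|\le r\coloneqq c/\log(2/b)$.
\end{lemma}

\begin{proof}
    Let $0<y<1$. By \eqref{eq:weak-ridge}, $U$ omits the ray $[U(y),\infty)$ in the strip $|\Re\zeta|<y$. So $p=\sqrt{1-U/U(y)}$ maps this strip into the right half-plane, and $p(0)=1$. Let $0<\eps<1$ and $|x|\le(1-\eps)y$. The hyperbolic distance in the strip from $0$ to $x+i\xi$ is at most $\pi|\xi|/(2y)+\log\cot(\pi\eps/4)$. By the Schwarz--Pick lemma this quantity bounds $\log|p(x+i\xi)|$. Hence
    \begin{align}\label{eq:koebe}
        |U(x+i\xi)|\le4\eps^{-2}e^{\pi|\xi|/y}\,U(y)\qquad(|x|\le(1-\eps)y).
    \end{align}
    Taking $\eps=\frac12$ and then applying Cauchy's estimate, we obtain
    \begin{align}\label{eq:disc}
        \max_{|\zeta|\le y/2}|U(\zeta)|\le CU(y),\qquad U(y)\ge cby^2 .
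    \end{align}

    \emph{Step 1: a doubling estimate.} Put $D(y)=\log(U(2y)/U(y))$. Suppose $y<\frac14$ and $D(y)\ge4$, and let $\eps=1/D(y)$. Apply the three lines theorem to $U(\zeta)e^{\zeta^2/y^2}$ between $\Re\zeta=(1-\eps)y$ and $\Re\zeta=4(1-\eps)y$. By \eqref{eq:koebe}, used with $y$ and with $4y$,
    \begin{align*}
        U(2y)\le C\eps^{-2}U(y)^\theta U(4y)^{1-\theta},\qquad\theta=\frac{2-4\eps}{3-3\eps}.
    \end{align*}
    Here $1-\theta\ge\frac13$ and $\theta/(1-\theta)\ge2-6\eps$. So, for a large absolute constant $D_0$,
    \begin{align*}
        D(2y)\ge2D(y)-6-3\log\bigl(CD(y)^2\bigr)\ge2D(y)\bigl(1-D(y)^{-1/2}\bigr)\qquad\text{if }D(y)\ge D_0 .
    \end{align*}
    Suppose $D(y)\ge D_0$, and iterate for as long as $2^ny<\frac12$. We get first $D(2^ny)\ge(3/2)^nD_0$. The product of the factors $1-D(2^ny)^{-1/2}$ is then at least $\frac12$ for large $D_0$, so in fact $D(2^ny)\ge2^n$. Choosing $n$ with $\frac14\le2^ny<\frac12$ and using $U\le1$ and \eqref{eq:disc}, we find
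    \begin{align*}
        cby^2\le U(y)\le U(2^ny)\le e^{-1/(4y)}.
    \end{align*}
    This is impossible for $y\le c_1/\log(2/b)$, where $c_1\le\frac18$ is a small absolute constant. Therefore
    \begin{align}\label{eq:doubling}
        U(2y)\le e^{D_0}U(y)\qquad\text{for }0<y\le c_1/\log(2/b).
    \end{align}

    \emph{Step 2: the quadratic term dominates.} By \eqref{eq:disc} it suffices to find an absolute $c_2>0$ such that $U(y)\le2by^2$ for $0<y\le c_2/\log(2/b)$. Suppose there is none. Then there are functions $U_n$ as in the lemma, with coefficients $b_n$, and points $y_n>0$ such that $U_n(y_n)=2b_ny_n^2$ and $y_n\log(2/b_n)\to0$. Put $P_n(\zeta)=U_n(y_n\zeta)/(b_ny_n^2)$. By \eqref{eq:disc} and \eqref{eq:doubling}, for each $m\in\N$ and all large $n$,
    \begin{align*}
        \max_{|\zeta|\le2^{m-1}}|P_n(\zeta)|\le Ce^{mD_0}.
    \end{align*}
    So a subsequence converges locally uniformly to an even polynomial $P(\zeta)=\zeta^2+O(\zeta^4)$, which increases on $[0,\infty)$ and has $P(1)=2$. Its degree $N$ is thus at least $4$, and its leading coefficient is positive. By Hurwitz's theorem, $P$ omits $(P(y),\infty)$ in $|\Re\zeta|<y$ for every $y>0$. But as $y\to\infty$, the equation $P(\zeta)=P(y)+1$ has a root asymptotic to $ye^{2\pi i/N}$, which lies in that strip. This is a contradiction.
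\end{proof}

We shall use Esseen's smoothing inequality in the following form, a consequence of \cite[Chapter V, Theorem 1]{Pet75}. For probability measures $\mu,\nu$ on $\R$ and $A>0$,
\begin{align}\label{eq:smoothing}
    d(\mu,\nu)\le C\int_{-A}^A\frac{|\widehat\mu(\xi)-\widehat\nu(\xi)|}{|\xi|}\,d\xi+C\sup_{x\in\R}\nu([x,x+1/A]).
\end{align}

\begin{theorem}\label{thm:main}
    Let $0<R<\infty$, and let $T$ be a clock with $\bE e^{sT}<\infty$ for all $s<R$. Let $(f_1,f_2)$ be a Kac pair for $T$, suppose $a_j>0$, and put $\lambda_j=\sqrt R/\log(2/a_j)$. Then
    \begin{align}\label{eq:exponent}
        |\eta_j(\xi)-a_j\xi^2|\le Ca_j\,\xi^4/\lambda_j^2\qquad\text{for }|\xi|\le c\lambda_j,
    \end{align}
    and
    \begin{align}\label{eq:kolmogorov}
        d(\mu_j,G_{a_j})\le C\,\bE\min\Bigl\{1,\frac{\log(2/a_j)}{\sqrt{a_jRT}}\Bigr\}.
    \end{align}
    In particular \eqref{eq:intro} holds.
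\end{theorem}

\begin{proof}
    Rescale so that $R=4$. With $\delta$ as in Lemma~\ref{lem:continuation}, define
    \begin{align*}
        U(\zeta)\coloneqq u_j\bigl(\tfrac\delta4\sinh^2\zeta\bigr),\qquad|\Re\zeta|<1 .
    \end{align*}
    Since $|\sinh\zeta|<2$ on this strip, $U$ is holomorphic, even, and bounded by $1$. It is strictly increasing on $[0,1)$ because $\mu_j\ne\delta_0$. If $U(\zeta)$ is real, then \eqref{eq:ridge} and $|\Re\sinh\zeta|\le|\sinh\Re\zeta|$ give
    \begin{align*}
        M(U(\zeta))=F_j\bigl(\tfrac\delta4\sinh^2\zeta\bigr)\le F_j\bigl(\tfrac\delta4\sinh^2\Re\zeta\bigr)=M(U(\Re\zeta)).
    \end{align*}
    So Lemma~\ref{lem:ridge} applies, with $b=\delta a_j/4$. For $r\le1$, the image of $|\zeta|\le r$ under $\sinh$ contains the disc of radius $r/2$ about $0$. We conclude that $|u_j(z)|\le Ca_j\lambda_j^2$ for $|z|\le c\lambda_j^2$. Cauchy's estimates give $|u_j(z)-a_jz|\le Ca_j|z|^2/\lambda_j^2$ on the disc of half that radius. Setting $z=-\xi^2$ proves \eqref{eq:exponent}.

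    Take $A=c\lambda_j$ with $c\le1$ so small that, on $[-A,A]$, \eqref{eq:exponent} holds and $\eta_j(\xi)\ge a_j\xi^2/2$. On this interval
    \begin{align*}
        |f_j(\xi)-L(a_j\xi^2)|\le Ca_j\xi^4\lambda_j^{-2}\,\bE\bigl[Te^{-a_jT\xi^2/2}\bigr].
    \end{align*}
    Put $V=a_j\lambda_j^2T$. For $\mu=\mu_j$ and $\nu=G_{a_j}$, the integral in \eqref{eq:smoothing} is at most
    \begin{align*}
        C\,\bE\int_0^1Vv^3e^{-Vv^2/2}\,dv\le C\,\bE\min\{1,V^{-1}\}.
    \end{align*}
    Since $G_{a_j}$ is a mixture of centered Gaussian laws of variance $2a_jT$, the last term of \eqref{eq:smoothing} is at most $C\,\bE\min\{1,V^{-1/2}\}$. This proves \eqref{eq:kolmogorov}. Its right-hand side decreases in $a_j$, so \eqref{eq:intro} follows.
\end{proof}

\begin{remark}\label{rem:bounded}
    If some $a_j=0$, then $\mu_j=\delta_0$ and the pair is trivial. If $R$ may be taken arbitrarily large, then \eqref{eq:exponent} forces $\eta_j=a_j\xi^2$. In particular bounded clocks are rigid, which we use below.
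\end{remark}

\section{Some consequences}\label{sec:consequences}

\subsection{The sharp rate and the Gaussian limit}

\begin{corollary}\label{cor:sharp}
    Let $T=S+\mathbf e/R$ be as in Proposition~\ref{prop:lower}, and suppose that $\bE e^{sT}<\infty$ for all $s<R$. Then
    \begin{align*}
        \Delta_T(a)\asymp\bE\min\Bigl\{1,\frac{\log(1/a)}{\sqrt{aRT}}\Bigr\},\qquad0<a\le\tfrac12 .
    \end{align*}
\end{corollary}

\begin{proof}
    The upper bound is \eqref{eq:intro}. Since $T>0$ almost surely, $G_a$ has no atoms, so $d(\mu_1,G_a)\ge\frac12\mu_1(\{0\})$. Now apply Proposition~\ref{prop:lower}.
\end{proof}

\begin{example}
    \begin{enumerate}
        \item Suppose that $T$ has a density $p$ whose hazard rate is nondecreasing, with finite limit $R$. Then $\log\bP(T>t)\sim-Rt$, and $p(t)e^{Rt}$ is nondecreasing. So $p+p'/R$ is a probability measure, and it serves as the law of $S$. Hence Corollary~\ref{cor:sharp} applies to every such clock.

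        \item Let $T_\beta$ be the gamma clock with shape and rate $\beta\ge1$. Then $L(s)=(1+s/\beta)^{-\beta}$, the case $\beta=1$ is Kac's equation, and $\beta\to\infty$ is the Gaussian limit of \cite{Koi26}. Corollary~\ref{cor:sharp} applies with $R=\beta$. Since $\bE T_\beta^{-1/2}\le C$ and $\bP(T_\beta\le2)\ge\frac12$, we obtain
        \begin{align*}
            \Delta_{T_\beta}(a)\asymp\min\Bigl\{1,\frac{\log(1/a)}{\sqrt{a\beta}}\Bigr\}.
        \end{align*}
        For fixed $a$, the worst counterexamples therefore fade at the rate $\beta^{-1/2}$. If $a$ varies with $\beta\to\infty$, then $\Delta_{T_\beta}(a)\to0$ if and only if $a\beta/\log^2\beta\to\infty$.
    \end{enumerate}
\end{example}

\subsection{Rigid clocks with heavy tails and some open questions}

The results so far suggest that a heavier tail leaves more room for counterexamples. We now show that long gaps in the law of $T$ restore rigidity, however heavy the tail is. Since variances may now be infinite, we measure a Kac pair by
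\begin{align*}
    \dev(f_1,f_2)\coloneqq\min_{a\in[0,1]}\int_\R|\eta_1(\xi)-a\xi^2|\,e^{-|\xi|}\,d\xi .
\end{align*}
This quantity is symmetric in $f_1,f_2$, and it vanishes exactly for trivial pairs.

\begin{lemma}\label{lem:gap}
    For every $N\in\N$ there is an integer $g(N)>N$ with the following property. If
    \begin{align*}
        \bP(1/N\le T\le N)\ge1/N\qquad\text{and}\qquad\bP(N<T<g(N))\le1/g(N),
    \end{align*}
    then every Kac pair for $T$ has $\dev(f_1,f_2)\le1/N$.
\end{lemma}

\begin{proof}
    Suppose not. Then for each $n>N$ there is a clock $T_n$ with $\bP(1/N\le T_n\le N)\ge1/N$ and $\bP(N<T_n<n)\le1/n$, and a Kac pair $f_{j,n}=L_n(\eta_{j,n})$, with laws $\mu_{j,n}$, such that $\dev(f_{1,n},f_{2,n})>1/N$. We pass to subsequences freely.

    The restrictions to $[0,N]$ of the laws of $T_n$ converge weakly to a measure that charges $[1/N,N]$. Let $m$ be its mass and $L_0$ its Laplace transform. Then $L_n\to L_0$ locally uniformly on $(0,\infty)$, and $L_0/m$ belongs to a bounded clock $T_0$. The difficulty is that mass may escape to infinity, so that $m<1$.

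    Let $\nu_j$ and $\nu_{ij}$ be the vague limits of $\mu_{j,n}$ and $\mu_{i,n}*\mu_{j,n}$, and let $\phi_j$ and $\phi_{ij}$ be their Fourier transforms. Then $\nu_{ij}\ge\nu_i*\nu_j$. Moreover $f_{j,n}\to\phi_j$ and $f_{i,n}f_{j,n}\to\phi_{ij}$ in the weak$^*$ topology of $L^\infty(\R)$. Put $\ell_n(\xi)=L_n(\xi^2)$, which tends boundedly to $L_0(\xi^2)$ for $\xi\neq0$. By \eqref{eq:kac} we have $\ell_n\le f_{j,n}\le1$ and $\min_jf_{j,n}\le L_n(\xi^2/2)$. Hence
    \begin{align}\label{eq:products}
        (f_{1,n}-\ell_n)(f_{2,n}-\ell_n)\le L_n(\xi^2/2)-\ell_n,\qquad(f_{j,n}-\ell_n)^2\le f_{j,n}-\ell_n .
    \end{align}
    The weak$^*$ limits of all these expressions are continuous, so the limiting inequalities may be evaluated at $\xi=0$.

    We have $\phi_j\ge L_0(\xi^2)$, so $\phi_j(0)\ge m$. The first inequality in \eqref{eq:products}, together with $\phi_{12}(0)\ge\phi_1(0)\phi_2(0)$, gives $(\phi_1(0)-m)(\phi_2(0)-m)\le0$. By symmetry we may assume $\phi_2(0)=m$. The second inequality then gives $\phi_{22}(0)\le m^2$, and therefore $\nu_{22}=\nu_2*\nu_2$. Thus $f_{2,n}\to\phi_2$ and $f_{2,n}^2\to\phi_2^2$ weakly$^*$. It follows that $f_{2,n}\to\phi_2$ in $L^2_{\mathrm{loc}}$, and almost everywhere along a subsequence.

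    Since $L_0(\xi^2)\le\phi_2\le m$, we can write $\phi_2=L_0(\eta_2)$ with $\eta_2$ continuous and $0\le\eta_2\le\xi^2$. Put $\eta_1=\xi^2-\eta_2$. The functions $L_n$ are decreasing and $L_0$ is strictly decreasing, so $\eta_{2,n}\to\eta_2$ and $\eta_{1,n}\to\eta_1$ almost everywhere. Consequently
    \begin{align*}
        \phi_1=L_0(\eta_1)\ \text{ on }\{\eta_1>0\},\qquad\phi_1\ge m\ \text{ almost everywhere on }\{\eta_1=0\}.
    \end{align*}

    If $\phi_1(0)=m$, then $\phi_1\le m$, so $\phi_1=L_0(\eta_1)$ everywhere. In this case $(\phi_1/m,\phi_2/m)$ is a Kac pair for $T_0$, and $\eta_1=a\xi^2$ by Remark~\ref{rem:bounded}. If $\phi_1(0)>m$, then $\eta_1=0$ near the origin. There $\phi_2/m$ agrees with the entire characteristic function $L_0(\xi^2)/m$, so the two agree on all of $\R$ \cite[Section 7.1]{Luk70}, and $\eta_1\equiv0$. In both cases dominated convergence gives $\dev(f_{1,n},f_{2,n})\to0$, a contradiction.
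\end{proof}

\begin{theorem}\label{thm:gaps}
    Let $g$ be as in Lemma~\ref{lem:gap}. Every clock such that $\bP(N<T<g(N))\le1/g(N)$ for infinitely many $N$ is rigid. Consequently:
    \begin{enumerate}
        \item the rigid clocks contain a dense $G_\delta$ subset of the space of laws of clocks, with the topology of weak convergence;
        \item for every clock $T$ there is a rigid clock $T'\ge T$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Every clock satisfies $\bP(1/N\le T\le N)\ge1/N$ for all large $N$. Under the hypothesis, Lemma~\ref{lem:gap} therefore gives $\dev(f_1,f_2)=0$ for every Kac pair.

    For (1), the set $O_N$ of laws with $\bP(N\le T\le g(N))<1/g(N)$ is open. The $G_\delta$ set $\bigcap_K\bigcup_{N\ge K}O_N$ consists of rigid clocks, and it is dense because it contains every bounded clock.

    For (2), put $N_1=1$ and $N_{i+1}=g(N_i)$, and let $T'$ be the least $N_i$ with $N_i\ge T$. Then $\bP(N_i<T'<g(N_i))=0$ for every $i$.
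\end{proof}

Taking $T$ with $\bE\log(1+T)=\infty$ in (2) gives a rigid clock for which $G_1$ has no finite absolute moment of positive order. By Proposition~\ref{prop:nonrigid}, mixing any clock with an arbitrarily small proportion of an exponential law produces a non-rigid clock. So the non-rigid clocks, Kac's among them, form a dense but meager set.

The function $g$ comes from a compactness argument and is not explicit, and our results do not characterize the rigid clocks. We end with two questions.

\begin{question}
    Is the condition of Proposition~\ref{prop:nonrigid} also necessary for the existence of a nontrivial Kac pair?
\end{question}

\begin{question}
    Does Theorem~\ref{thm:main} have an analog for complex-valued characteristic functions, with Brownian motion with drift at time $T$ as the comparison law?
\end{question}

\end{document}
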